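# Spending Risk Capital on Deterrence: A Folk Theorem for Safe Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe agent guarantees its maximin return up to a stated risk, but a selfish partner who knows this may take the whole surplus. We characterize the payoffs that can be sustained by agents who are both safe and in equilibrium, for any number of agents in finite Markov games with a recurrent state. The minmax level of the folk theorem is replaced by an explicit *safe threat level*. With effective horizon $H$, payoffs below this level require risk linear in $H$. Interior feasible payoffs above it are attained in exact subgame-perfect equilibrium with risk $O(\sqrt H)$, and with risk $O(1)$ for two agents. Both orders are optimal. In almost every two-agent repeated game, either constant risk is necessary or risk $e^{-\Omega(H)}$ suffices. We also find the exact threat level of a safe learner that does not know the rewards.

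**Keywords:** Safety; Cooperation; Folk Theorem; Markov Games; Social Dilemmas

## 1 Introduction

A designer who deploys an agent among strangers wants two protections. The agent should be *safe*, so that a malicious opponent cannot push it far below its maximin value. Its cooperation should also be *self-enforcing*, so that a selfish opponent gains nothing by taking more than the agreed share.

Roman, Dennis, Critch and Russell [18] studied the first protection. They called the loss that an agent is prepared to accept its *risk capital*, and showed how their ARCTIC algorithm can reinvest this capital in cooperation. They left open how to resist selfish exploitation, how to handle richer environments, and how to proceed when the value of the game is unknown.

The two protections conflict. Cooperation is enforced by punishment, and punishment can be expensive for the punisher. The classical folk theorem compensates the punisher later, but an adversary need not pay the compensation.

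We resolve this conflict. Let $H=1/(1-\gamma)$, so that returns are of order $H$. Each agent $j$ has a safe threat level $w_j$, defined by a family of zero-sum games. No Nash equilibrium with risk $o(H)$ gives $j$ less than $w_j$ in the limit. Conversely, every interior feasible payoff above $w$ is the payoff of a subgame-perfect equilibrium with the following risk.

| Setting | Sufficient risk | The order is necessary in |
|---|---|---|
| Markov games, any number of agents | $O(\sqrt H)$ | a three-agent repeated game |
| Markov games, two agents | $O(1)$ | "locked" games, such as Prisoner's Dilemma |
| Almost all two-agent repeated games that are not locked | $e^{-\Omega(H)}$ | games with a fully mixed minmax action |

The theorem also covers risks proportional to $H$, so it describes the whole first-order trade-off between risk and enforceable payoffs.

The two-agent bounds rest on making the deviator finance its own punishment. The punisher can always play so that its gain over its maximin value is at least a chosen multiple of the deviator's gain over $w_j$. This amounts to a bet on the deviator's success. If the deviator kept succeeding, the punisher's capital would grow exponentially, which bounded rewards do not allow.

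### 1.1 Literature Review

Aumann and Maschler [3] stressed that an equilibrium strategy may fail to guarantee the maximin value. Powers and Shoham [16] made safety a requirement for multi-agent learning, and DiGiovanni and Tewari [6] studied the balance between adapting to a partner and being exploited by it. Risking only what has been won in expectation goes back to McCracken and Bowling [14] and Ganzfried and Sandholm [10].

The closest equilibrium results concern particular games. Smale's good strategies [21] are safe on average and form an equilibrium of Prisoner's Dilemma. Kufel, Plaskacz and Zwierzchowska [12] obtain safe approximate equilibria in a symmetric three-player dilemma. In those games the punishment is itself a safe action. The general folk theorems of Fudenberg and Maskin [9] and Dutta [7] impose no safety constraint.

With average constraints, our threat level is an approachability value in the sense of Blackwell [4]. For two agents, holding an opponent to this level with *sublinear* risk follows from known theory; see Shimkin and Shwartz [20], Mannor, Tsitsiklis and Yu [13], and the menus of Arunachaleswaran, Collina and Schneider [2]. Our contributions are the equilibrium characterization, its exact subgame-perfect implementation, and the optimal orders of risk.

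We borrow several tools. The multiplicative stake comes from online learning with constant regret to a baseline [8, 19] and from coin betting [15]. Enforcing a linear relation between two payoffs recalls Press and Dyson [17]. Our equilibria use promised payoffs [1] and blocks aimed at the corners of a cube, as in Hörner and Olszewski [11].

### 1.2 Paper Outline

Section 2 gives the model. Section 3 constructs safe punishments, and Section 4 turns them into exact equilibria. Section 5 proves the folk theorem and the three-agent lower bound. Section 6 classifies two-agent repeated games and treats the standard examples. Section 7 considers unknown rewards.

## 2 Mathematical Preliminaries

A Markov game has agents $1,\dots,n$, a finite state set $\mathcal S$, finite action sets $A_i$, rewards $r_i(s,a)\in[0,1]$ and transition probabilities $p(s'\mid s,a)$. States and realized actions are public. Agents randomize independently, with no correlating device. A *repeated game* has one state.

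We write $p\varphi(s,a)=\sum_{s'}p(s'\mid s,a)\varphi(s')$ and $r_{i,t}=r_i(s_t,a_t)$, and likewise for other functions. The supremum norm is $\|\cdot\|$, and $E_t$ is expectation given the history before the actions of round $t\ge0$. Constants $C$ never depend on $\gamma$ or on a horizon.

**Standing assumption.** There are a state $s^\circ$ and a number $D\geq 1$ such that, from every state and under all policies, the expected time to the next visit to $s^\circ$ is at most $D$.

This covers repeated games, irreducible Markov games, and bounded-length episodic environments that restart from a fixed state.

The *return* of agent $i$ is $V_i=E\sum_t\gamma^tr_{i,t}$, and its *payoff* is $V_i/H$. A policy $\pi_i$ is *$\epsilon$-safe* if
$$\inf_{\pi_{-i}}V_i(\pi_i,\pi_{-i})\ \ge\ \sup_{\pi_i'}\inf_{\pi_{-i}}V_i(\pi_i',\pi_{-i})-\epsilon .$$
Thus $\epsilon$ bounds the total loss, not the loss per round. In an equilibrium, deviations are unrestricted and need not be safe.

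We need a standard fact about average-reward games, in a form that allows a team to mix independently.

**Proposition 1.** *For every set $J$ of agents and every function $f(s,a)$, there are a unique number $\operatorname{val}_J f$ and a unique bias $\varphi_f:\mathcal S\to\mathbb R$ with $\varphi_f(s^\circ)=0$ such that*
$$\operatorname{val}_Jf+\varphi_f(s)=\max_{x_J\in\prod_{i\in J}\Delta(A_i)}\ \min_{a_{-J}}\ (f+p\varphi_f)(s,x_J,a_{-J}).\tag{1}$$
*Moreover, $|\operatorname{val}_Jf-\operatorname{val}_Jf'|\le\|f-f'\|$ and $\|\varphi_f-\varphi_{f'}\|\le2D\|f-f'\|$.*

*Proof.* Let $p^\circ$ be $p$ with transitions into $s^\circ$ deleted. The supremal expected time $d(s)$ to the next visit satisfies $1\le d\le D$ and $p^\circ d\le d-1$. Hence $\varphi\mapsto\max\min(f-c+p^\circ\varphi)$ is a contraction in the norm $\max_s|\varphi(s)|/d(s)$.

Suppose the fixed points for $(f,c)$ and $(f',c')$ are at distance $\ell$ in this norm. At a state attaining $\ell$,
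$$\ell d(s)\le\|(f-c)-(f'-c')\|+\ell(d(s)-1),$$
so $\ell\le\|(f-c)-(f'-c')\|$.

The fixed point at $s^\circ$ is therefore continuous in $c$. It is nonnegative for $c=\min f$ and nonpositive for $c=\max f$, so it vanishes for some $c$. This solves (1).

For any solution, $J$ can guarantee an expected $m$-round total of $mc-O(1)$ and can be held to $mc+O(1)$. So $c$ is unique and 1-Lipschitz in $f$. The bound on $\ell$ gives the remaining claims. ∎

Let $v_i=\operatorname{val}_{\{i\}}r_i$, with bias $\varphi_i$, and define the *gain*
$$g_i=r_i-v_i+p\varphi_i-\varphi_i .$$
In every state, $\max_{x_i}\min_{a_{-i}}g_i=0$. We call a maximizer a *maximin action*.

Terms of the form $p\varphi-\varphi$ telescope in expectation. Hence expected sums of $g_i$ and of $r_i-v_i$ differ by $O(1)$, whether they are truncated, stopped or discounted. In particular, the maximin return is $Hv_i+O(1)$. In a repeated game these errors are zero.

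Fix *allowances* $e_i\ge0$, the losses per round that the agents tolerate. The main case is $e=0$. Let $G=\max\{1,\max_i\|g_i+e_i\|\}$. A policy of agent $i$ is *$K$-solvent* if
$$E\sum_{t<m}(g_{i,t}+e_i)\ge-K$$
for every initial state, every behavior of the others, and every $m$ within the policy's horizon. Discounted sums obey the same bound, since they are convex combinations of these partial sums.

Finally, $F$ is the convex hull of the long-run average reward vectors of the pure stationary profiles.

## 3 Safe Threats

Suppose the other agents punish $j$ while placing weights $\lambda_i\ge0$ on their own gains. Define
$$\psi_j(\lambda)=-\operatorname{val}_{-j}\Big(\sum_{i\ne j}\lambda_ig_i-r_j\Big),\qquad 
w_j(e)=\sup_{\lambda\ge0}\Big\{\psi_j(\lambda)-\sum_{i\ne j}\lambda_ie_i\Big\}.$$
We call $w_j(e)$ the *safe threat level*. The ordinary minmax level is $\psi_j(0)$. Playing maximin actions shows that $v_j\le\psi_j(0)\le w_j(e)\le1$.

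For every $\theta\in\mathbb R^n_+$,
$$\operatorname{val}_{-j}\Big(\sum_{i\ne j}\theta_i(g_i+e_i)-\theta_j\big(r_j-w_j(e)\big)\Big)\ge0 .\tag{2}$$
For $\theta_j>0$ this is the definition with $\lambda=\theta_{-j}/\theta_j$, and for $\theta_j=0$ it follows by continuity.

We first show that safe agents cannot punish more severely.

**Proposition 2.** *For each $j$ and $\lambda\ge0$ there is $C_\lambda$ such that, if every $i\neq j$ uses an $\epsilon_i$-safe policy, then $j$ has a reply with*
$$V_j\ge H\psi_j(\lambda)-\sum_{i\ne j}\lambda_i\epsilon_i-C_\lambda .$$

*Proof.* Let $f=\sum_{i\ne j}\lambda_ig_i-r_j$ and $J=-j$. At each history, let $j$ minimize $f+p\varphi_f$ against the others' current mixed actions. By (1),
$$E\sum_t\gamma^tf_t\le-H\psi_j(\lambda)+2\|\varphi_f\|.$$
Safety gives $E\sum_t\gamma^tg_{i,t}\ge-\epsilon_i-C$ for each $i\ne j$. Substituting proves the claim. ∎

With two agents $i$ and $j$, the level is attained from any positive initial capital.

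> **Algorithm 1: Self-financing deterrence.**
> Given $\delta,\eta\in(0,1]$, set $\kappa=\eta/(4D)$ and $\mu_0=\kappa\delta/2$. In round $t$:
> 1. Play a maximizer in (1) at $s_t$, for $J=\{i\}$ and $f=g_i+e_i-\mu_t(r_j-w_j(e))$.
> 2. Set $y_t=r_{j,t}-w_j(e)-\eta$ and $\mu_{t+1}=\mu_t(1+\kappa y_t)$.

**Proposition 3.** *Algorithm 1 is $\delta$-solvent. For every policy of $j$ and every $m$,*
$$E\sum_{t<m}r_{j,t}\le\big(w_j(e)+2\eta\big)m+\frac{4D}{\eta}\log\Big(4+\frac{4Gm}{\delta}\Big).$$

*Proof.* We have $|y_t|\le2$ and $\kappa\le1/4$, so $\mu_t>0$. Let $\varphi_\mu$ be the bias at stake $\mu$. Then $\varphi_0=0$ and $\|\varphi_\mu-\varphi_{\mu'}\|\le2D|\mu-\mu'|$. Define the capital
$$k_t=\mu_t/\kappa-\varphi_{\mu_t}(s_t).$$
Since $2D\le1/(2\kappa)$, we have $\mu_t/(2\kappa)\le k_t\le3\mu_t/(2\kappa)$. In particular, $k_t>0$ and $k_0\le\delta$.

By (1) and (2),
$$E_t[g_{i,t}+e_i]\ \ge\ E_t\big[\mu_t(y_t+\eta)+\varphi_{\mu_t}(s_t)-\varphi_{\mu_t}(s_{t+1})\big]\ \ge\ E_t[k_{t+1}-k_t].$$
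The second inequality uses $\|\varphi_{\mu_{t+1}}-\varphi_{\mu_t}\|\le4D\kappa\mu_t=\eta\mu_t$. Summing over $t<m$ proves solvency. It also gives $Ek_m\le\delta+Gm$.

Now $\mu_m/\mu_0\le4k_m/\delta$. Use Jensen's inequality and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ to get
$$\kappa E\sum_{t<m}y_t-4\kappa^2m\le E\log(\mu_m/\mu_0)\le\log(4+4Gm/\delta).$$
Divide by $\kappa$ and use $4\kappa\le\eta$. ∎

With several punishers, each must also be protected against the others. We use Blackwell's strategy with a stop-loss rule.

**Proposition 4.** *For each $j$ and $\eta>0$ there is $C$ with the following property. For every $N$, the agents other than $j$ have $C\sqrt N$-solvent $N$-round policies under which, for every policy of $j$ and every $m\le N$,*
$$E\sum_{t<m}r_{j,t}\le w_j(e)m+\eta N+C\sqrt N .$$

*Proof.* Define a vector reward by $y_j=r_j-w_j(e)$ and $y_i=-(g_i+e_i)$ for $i\ne j$. Let $\theta_t$ be the coordinatewise positive part of its sum over the rounds before $t$. Let $\tau$ be the first round in which the Euclidean norm $|\theta_t|$ is at least $B\sqrt N$.

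Before $\tau$, the punishers play a maximizer in (1) for $f=-\theta_t\cdot y$, whose bias we denote by $\varphi_{\theta_t}$. From $\tau$ on, they play maximin actions.

On every path, each coordinate of the sum of $y$ over $t<\tau\wedge m$ is at most $B\sqrt N+G$. Later gains of a punisher who follows the rule have nonnegative conditional mean. This proves solvency, whatever the other agents do.

Now let all punishers comply. For $t<\tau$, equations (1) and (2) give
$$E_t[\theta_t\cdot y(s_t,a_t)+\varphi_{\theta_t}(s_t)-\varphi_{\theta_t}(s_{t+1})]\le0 .$$
Also $|\theta_{t+1}|\le|\theta_t+y(s_t,a_t)|$. By Proposition 1, $\|\varphi_{\theta_{t+1}}-\varphi_{\theta_t}\|=O(1)$ and $\|\varphi_\theta\|=O(|\theta|)$.

Put $\Psi_t=|\theta_t|^2-2\varphi_{\theta_t}(s_t)$, so that $\Psi_0=0$. For some $C_1$ independent of $B$, its conditional increments before $\tau$ are at most $C_1$, and $\Psi_t\ge|\theta_t|^2/2-C_1$. Hence $E|\theta_{\tau\wedge N}|^2\le4C_1N$ and $\Pr(\tau\le N)\le4C_1/B^2$.

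Choose $B$ to make this probability at most $\eta$. The excess of $r_j$ over $w_j(e)$ totals at most $B\sqrt N+G$ before $\tau$, and at most $\eta N$ in expectation afterwards. ∎

## 4 Cooperation Inducing Promises

A safe punishment need not be one that the punisher wants to carry out. We now supply exact incentives without changing behavior inside a block of rounds, so that safety is preserved.

Let $\sigma$ be an $N$-round profile, defined at all histories. A policy of $i$ is *faithful* if it only uses actions to which $\sigma_i$ gives positive probability. We say that $\sigma$ *enforces $z\in\mathbb R^n$ up to $\eta$* if, for each $i$ and each initial state, the expected undiscounted total of $i$ against $\sigma_{-i}$ is

- at most $(z_i+\eta)N$ for every policy of $i$, and
- at least $(z_i-\eta)N$ for every faithful policy of $i$.

**Proposition 5.** *Let $z\in F$ satisfy $z_i>w_i(e)$ for all $i$, and let $\eta>0$. For all large $N$, some profile of $K_N$-solvent policies enforces $z$ up to $\eta$. Here $K_N=O(\sqrt N)$, and $K_N=O(1)$ if $n=2$.*

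*Proof.* Write $z=\sum_kq_kz^k$, where $z^k$ is the average reward vector of a pure stationary profile. Divide time into epochs of lengths $1,2,3,\dots$. In the epoch of length $\ell$, prescribe profile $k$ for $q_k\ell\pm1$ consecutive rounds.

Let $\tau$ be the first round in which someone departs from this plan, and let $j$ be the lowest-numbered such agent. Afterwards $j$ plays maximin actions. The others use Proposition 4, or Proposition 3 with $\delta=1$ if $n=2$. We choose their parameters so that $j$ earns at most $w_j(e)m+\eta N/2+o(N)$ in the remaining $m$ rounds.

Let $\varphi_i^k$ be the bias of $r_i$ in the Markov chain of profile $k$. If $t<\tau$ and profile $k$ is prescribed, then
$$r_{i,t}-z_i=(z_i^k-z_i)+\big(\varphi^k_i(s_t)-\varphi^k_i(s_{t+1})\big)+\big(\varphi^k_i(s_{t+1})-p\varphi^k_i(s_t,a_t)\big).$$
The last term has mean zero given the history and $a_t$. The other two sum to $O(1)$ over each complete epoch. The first $t$ rounds consist of $O(\sqrt t)$ complete epochs and $O(\sqrt t)$ further rounds. Thus, however the agents behave,
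$$\Big|E\sum_{t<\tau\wedge m}(r_{i,t}-z_i)\Big|\le C\,E\sqrt{\tau\wedge m}.\tag{3}$$

A faithful policy never departs, so it earns $z_iN+O(\sqrt N)$. By (3) and $z_j>w_j(e)$, a unilateral deviator $j$ earns at most $z_jN+\eta N/2+o(N)$. This proves enforcement.

For solvency, (3) bounds the expected gain of $i$ before $\tau\wedge m$ from below by
$$E\big[(z_i-v_i)(\tau\wedge m)-C\sqrt{\tau\wedge m}\big]-C .$$
This is bounded below by a constant because $z_i>v_i$. Round $\tau$ costs at most $G$, and the punishment that follows is solvent by Proposition 3 or 4. ∎

**Proposition 6.** *Suppose the cube $u+[-2\rho,2\rho]^n$ lies in $[0,1]^n$, and let $N=\lfloor\rho H/8\rfloor\ge1$. Suppose each corner $z$ is enforced up to $\rho/2$ by an $N$-round profile $\sigma^z$ of $K$-solvent policies. Then, from every initial state, $u$ is the payoff of a subgame-perfect equilibrium in which each policy guarantees*
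$$E\sum_t\gamma^t(g_{i,t}+e_i)\ge-32K/\rho$$
*against every behavior of the others.*

*Proof.* *Step 1: bounded transfers.* Fix $\sigma=\sigma^z$, an initial state and an agent $i$. Call $i$ *low* if $z_i=u_i-2\rho$ and *high* otherwise.

For a history $h_t$, consider $E[\sum_{l=t}^{N-1}\gamma^lr_{i,l}\mid h_t]$ against $\sigma_{-i}$. Let $W(h_t)$ be its maximum over all policies if $i$ is low, and its minimum over faithful policies if $i$ is high. Put
$$Q(h_t,a_i)=E[\gamma^tr_{i,t}+W(h_{t+1})\mid h_t,a_i].$$
Both $W$ and $Q$ lie in $[0,N]$.

Define $c=W-Q\ge0$ if $i$ is low, and $c=\min\{0,W-Q\}\le0$ if $i$ is high. In both cases $Q+c\le W$, with equality on the support of $\sigma_i$.

Let $X_t=\sum_{l<t}c(h_l,a_{i,l})$. Let $\tau$ be the first $t\le N$ with $|X_t|\ge N$, or $N$ if there is none. Define
$$\xi_i=X_\tau+W(h_\tau)-\sum_{t=\tau}^{N-1}\gamma^tr_{i,t}.$$
We have $|X_\tau|\le2N$. The last two terms together have absolute value at most $N$, and they vanish if $\tau=N$. Hence, on every history, $\xi_i\in[0,3N]$ if $i$ is low and $\xi_i\in[-3N,0]$ if $i$ is high.

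The block return plus $\xi_i$ equals $M_\tau$, where
$$M_t=\sum_{l<t}\gamma^lr_{i,l}+X_t+W(h_t).$$
Starting from any history, $M$ is a supermartingale under every policy of $i$ and a martingale under $\sigma_i$. So, with the transfer $\xi_i$, the policy $\sigma_i$ is optimal after every history. Its initial value is $W_i:=W(h_0)$.

*Step 2: paying transfers with promises.* Let $H_N=(1-\gamma^N)H$. For $b\in[0,1]$, discounting changes $\sum_{t<N}(r_{i,t}-b)$ by at most $(1-\gamma^N)N\le\rho N/8$. Enforcement therefore gives
$$W_i\le(u_i-\rho)H_N\ \text{ if $i$ is low},\qquad W_i\ge(u_i+\rho)H_N\ \text{ if $i$ is high}.$$

Each block starts with a promise $U\in u+[-\rho,\rho]^n$, initially $U=u$. The agents play $\sigma^z$ for the corner at which $i$ is high exactly when $U_i\ge u_i$. The next promise $U'$ is defined by
$$\gamma^NH(U_i'-U_i)=U_iH_N-W_i+\xi_i.\tag{4}$$
The right side is nonpositive if $i$ is high and nonnegative if $i$ is low. Its absolute value is at most $4N\le\gamma^NH\rho$. So $U'$ stays in $u+[-\rho,\rho]^n$ after every history.

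*Step 3: verification.* By (4), the block return plus $\gamma^NHU_i'$ equals the block return plus $\xi_i+HU_i-W_i$. Under $\sigma^z$ its expectation is $HU_i$. Promises are bounded, so iterating shows that the continuation payoff at the start of every block is the current promise.

Step 1 then rules out profitable one-shot deviations at every history. The profile is therefore subgame perfect.

Whatever the others do, agent $i$ plays a $K$-solvent policy in each block. The discounted total of $g_i+e_i$ thus has expectation at least $-K/(1-\gamma^N)$. Finally, $N\ge\rho H/16$ gives $1-\gamma^N\ge\rho/32$. ∎

## 5 Trade-Off Between Self-Enforcement and Safety

Define
$$F(e)=\{u\in F:\ u_i\ge w_i(e)\text{ for all }i\}.$$

**Theorem 1 (Safe folk theorem).** *Fix a Markov game satisfying the standing assumption, and fix $e\ge0$.*

*(a) Consider any sequence of Nash equilibria, with $\gamma\to1$, in which each agent $i$ is $(e_iH+o(H))$-safe. Every limit point of their payoffs lies in $F(e)$.*

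*(b) Let $u$ lie in the interior of $F(e)$. There is $C$ such that, for all $\gamma$ close to $1$ and every initial state, $u$ is the payoff of a subgame-perfect equilibrium in which each agent $i$ is $(e_iH+C\sqrt H)$-safe. If $n=2$, each agent can be made $(e_iH+C)$-safe.*

*Proof.* (a) Apply (1) with $J$ the set of all agents and $f=\theta\cdot r$. The maximum is attained at a pure profile, so
$$\theta\cdot V/H\le\max_{z\in F}\theta\cdot z+O(1/H)$$
for every $\theta\in\mathbb R^n$. Hence a limit point $u$ lies in $F$. In equilibrium $j$ earns at least as much as with the reply of Proposition 2. Thus $u_j\ge\psi_j(\lambda)-\sum_{i\ne j}\lambda_ie_i$ for every $\lambda\ge0$.

(b) Choose $\rho>0$ with $u+[-2\rho,2\rho]^n$ inside the interior of $F(e)$. Apply Proposition 5 to its corners, and then Proposition 6. Passing from gains to returns adds $O(1)$ to the risk. ∎

Since $F(e)$ is convex, the two parts match up to closure whenever $F(e)$ has an interior.

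The theorem can also sustain permanent cooperation on the Pareto frontier. Suppose a pure stationary profile has average reward $u$, and for each $j$ some interior point $u^j$ of $F(e)$ has $u^j_j<u_j$. Play this profile until someone departs. Then switch to the equilibrium for $u^j$, where $j$ is the lowest-numbered deviator. A departure gains $O(1)$ and loses $\Omega(H)$. Since $u_i>v_i$, the cooperative phase adds only $O(1)$ to the risk.

The difference between two and three agents in Theorem 1 is unavoidable.

**Proposition 7.** *There are a three-agent repeated game and an interior point $u$ of $F(0)$ such that every Nash equilibrium with payoff near $u$ has an agent whose risk is $\Omega(\sqrt H)$.*

*Proof.* Agent 1 chooses $a\in\{\text{out},+1,-1\}$, agent 2 chooses out or in, and agent 3 chooses $b\in\{\text{give},+1,-1\}$. Before rescaling to $[0,1]$, the rewards are
$$r=\begin{cases}(1,1,0)&\text{if agent 3 gives},\\ (0,0,1)&\text{if agent 3 does not give and agent 1 or 2 is out},\\ \big((a-1)b,\,(a+1)b,\,0\big)&\text{otherwise.}\end{cases}$$

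Here $v=0$. Either of the first two agents can be held to $0$ at no cost, by the other staying out while $b=+1$. Against agent 3, let both enter, with $a$ having mean $(\lambda_1-\lambda_2)/(\lambda_1+\lambda_2)$, or any mean if $\lambda=0$. Then $r_3=0$ and $E[\lambda_1r_1+\lambda_2r_2]\ge0$. So $w(0)=0$, and $u=(\frac14,\frac14,\frac14)$ is interior to $F(0)$.

Suppose agents 1 and 2 are $\epsilon$-safe and hold agent 3 to payoff at most $1/2$. Let $E_\pm$ correspond to agent 3 drawing independent signs with mean $\pm\beta$, where $\beta=1/(4\sqrt{2H})$. Let $X_1$ and $X_2$ be the normalized discounted frequencies with which both agents enter and $a=-1$ or $a=+1$, respectively. Then
$$E_+(X_1+X_2)\ge\tfrac12,\qquad2\beta H\,E_+X_1\le\epsilon,\qquad2\beta H\,E_-X_2\le\epsilon .$$

The relative entropy between the two laws of one sign is at most $4\beta^2$. By Pinsker's inequality, the two laws of the actions of agents 1 and 2 in round $t$ are within total variation $\beta\sqrt{2t}$. Averaging over $t$ gives $E_+X_2-E_-X_2\le\beta\sqrt{2H}=\frac14$.

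Hence $E_+X_1+E_-X_2\ge\frac14$, and $\epsilon\ge\beta H/4=\sqrt H/(16\sqrt2)$. ∎

## 6 Starting from Exponentially Little Risk Capital

We now ask whether two agents can begin with almost no capital. In this section the game is repeated, $n=2$ and $e=0$.

Agent $j$ *leaves an opening* if some maximin action $x_j$ and some action $a_i$ of the other agent satisfy $g_i(a_i,x_j)>0$. The game is *open* if both agents leave an opening, or if one does so with a pure maximin action. It is *locked* if some pure profile $d$ satisfies
$$r_i(a_i,d_j)<r_i(d)\le r_i(d_i,a_j)\qquad\text{for both $i$, all }a_i\ne d_i\text{ and all }a_j .$$

**Theorem 2.**

*(a) Lebesgue-almost every game is open or locked.*

*(b) In a locked game, every pair of $\epsilon$-safe policies has payoff within $C\epsilon$ of $v$, for every $\gamma$.*

*(c) In an open game, let $u$ be interior to $F(0)$. There is $c>0$ such that, for all large $H$, the point $u$ is the payoff of a subgame-perfect equilibrium in $e^{-cH}$-safe policies.*

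*(d) Suppose some fully mixed action of $j$ holds $i$ to $v_i$, and fix $\Delta>0$. If an $\epsilon$-safe policy of $i$ earns payoff at least $v_i+\Delta$ against some opponent, then $\epsilon\ge e^{-CH}$.*

*Proof.* **(a)** In almost every game, each $r_i$ has distinct entries and, viewed as a zero-sum game, has unique optimal strategies [5]. Let $x_j$ be the maximin action of $j$, which depends only on $r_j$. Let $y_j$ be its action holding $i$ to $v_i$, which depends only on $r_i$. Then $j$ leaves an opening exactly when $x_j\ne y_j$.

If $x_j$ is not pure, at least two opposing actions minimize $r_j(x_j,\cdot)$. Otherwise $x_j$ would locally maximize a linear function with distinct coefficients. So, for a fixed non-pure $y_j$, the equality $x_j=y_j$ confines $r_j$ to finitely many hyperplanes. By Fubini's theorem, in almost every game each non-pure maximin action leaves an opening.

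Suppose such a game is not open. Some $j$ leaves no opening, so $x_j=y_j$ is pure. The action $x_i$ is a best reply to $y_j$, so it is also pure. As the game is not open, $x_i$ leaves no opening either. Thus $d=(x_1,x_2)$ locks the game.

**(b)** Here $v=r(d)$. Let $c_0>0$ be the smallest loss from unilaterally leaving $d$. Let $\tau_i$ be the first round in which $\pi_i$ leaves $d_i$ when facing the constant action $d_j$. Safety gives $c_0E\gamma^{\tau_i}\le\epsilon$.

In joint play, the first departure from $d$ has the law of $\tau_1\wedge\tau_2$, with the two times independent. Each payoff is therefore within $E\gamma^{\tau_1\wedge\tau_2}\le2\epsilon/c_0$ of $v_i$.

**(c)** Fix $z$ interior to $F(0)$ and $\eta\in(0,1]$. By Proposition 6, it suffices to enforce $z$ up to $\eta$ with $e^{-\Omega(N)}$-solvent policies.

For each agent that leaves an opening, fix one, pure if possible. For each $i$, also fix a pure profile $a^{(i)}$ with $g_i(a^{(i)})>0$, which exists because $z_i>v_i$. Let $\beta\in(0,1]$ be a lower bound on all these positive gains. Put $\theta=\beta/4$ and $b=\beta^2/64$.

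The *ledger* of $i$ is the running sum of $g_i(x_{i,t},a_{j,t})$, where $x_{i,t}$ is its prescribed mixed action. It is a function of the public history. When $i$ complies, its expectation is the expected total gain of $i$.

To *bet on* $a_i$, agent $i$ starts with $k=\delta\le1$. In each round it plays $a_i$ with probability $q=\theta k/(1+\theta k)$ and a maximin action otherwise. It then adds $qg$ to $k$, where $g=g_i(a_i,a_{j,t})$. The number $k$ stays positive, and the total change in the ledger is at least $k-\delta$.

In each round, the function $\Phi(k)=\log k+\theta k$ increases by at least
$$qg/k-(q/k)^2+\theta qg\ \ge\ \theta g-\theta^2 .$$
Suppose $g$ averages at least $\beta/2$ over $\ell$ rounds and $\delta\ge e^{-b\ell}$. Then at the end $2k\ge\Phi(k)\ge3b\ell$. For large $\ell$, the ledger has therefore gained at least $b\ell$.

Let $L=\lfloor\alpha N\rfloor$ for a small constant $\alpha>0$, and put $L'=\lfloor bL/2\rfloor$ and $\delta=e^{-bL'}$. Let $K$ be the constant of Proposition 5 for $z$ and $\eta/4$. The block has three phases.

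1. For each agent that leaves an opening, in turn, that agent plays the chosen maximin action for $L$ rounds while the other bets on the profitable reply.
2. If some ledger is at least $bL$, the lowest-numbered such agent becomes the *donor*. For $L'$ rounds it plays its part of $a^{(i)}$, where $i$ is the other agent, and $i$ bets on its own part. If there is no donor, both play maximin actions.
3. If both ledgers are at least $K$, the agents use Proposition 5 for the rest of the block. Otherwise each runs Algorithm 1 against the other, with parameters $\delta$ and $\eta/8$.

*Solvency.* During the first two phases no ledger falls below $-2\delta$, since a donor loses at most $L'\le bL$. The third phase costs at most $K$, which is then covered by the ledger, or at most $\delta$. Both policies are $3\delta$-solvent.

*Upper bound.* The first two phases last at most $3L$ rounds. In either branch of the third, agent $i$ earns at most
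$$(z_i+\eta/4)N+(32/\eta)\log(4+4N/\delta).$$
For small $\alpha$ and large $N$, the total is at most $(z_i+\eta)N$.

*Lower bound.* Let $i$ be faithful and let $j$ comply. If $j$ leaves an opening, its draws while playing it are independent and identically distributed. The ledger of $i$ then ends the first phase at $bL$ or more with probability tending to one, uniformly over the policy of $i$. If $j$ leaves no opening, then $i$ has a pure one and must play it, so the ledger of $j$ surely ends at $bL$ or more.

Thus a donor exists with probability tending to one. Its prescribed action is pure and is therefore played. The ledgers then end at least at $bL/2$ and $bL'-\delta$, both above $K$ for large $N$. So $i$ earns at least $(z_i-\eta/4)N-3L-o(N)\ge(z_i-\eta)N$.

**(d)** Let $y$ be the fully mixed action and $q$ its smallest probability. Let $k(h)$ be the largest expected loss, in discounted gains counted from history $h$, that the opponent can inflict on the policy. Then $k\ge0$, because the opponent can play $y$ forever. Also $k(h_0)\le\epsilon$.

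If the policy plays $x$ at $h$, then for every $a_j$,
$$\gamma E_{a_i\sim x}\,k(h,a_i,a_j)\le k(h)+g_i(x,a_j).$$
In particular, $g_i(x,a_j)\ge-k(h)$ for all $a_j$. Since $g_i(x,y)\le0$, it follows that $g_i(x,a_j)\le k(h)/q$.

Against any opponent, therefore, $\gamma^tEk(h_t)\le\epsilon(1+1/q)^t$. Summing the gains before and after round $m$ gives
$$\Delta H\le\epsilon(1+1/q)^m+\gamma^mH .$$
Take $m=\lceil H\log(2/\Delta)\rceil$, so that $\gamma^m\le\Delta/2$. ∎

### 6.1 Matrix Games

In a two-agent repeated game, the minimax theorem gives
$$\psi_2(\lambda)=\max_y\min_x\,[r_2-\lambda(r_1-v_1)](x,y).$$
Exchanging the suprema over $\lambda$ and $y$, and applying linear programming duality, yields
$$w_2(e)=\sup_y\ \min\{r_2(x,y):\ r_1(x,y)\ge v_1-e_1\}.\tag{5}$$
Below, $R,S,T,P$ are the usual reward, sucker, temptation and punishment payoffs.

**Prisoner's Dilemma and Stag Hunt.** When $S<P\le T$, mutual defection locks the game and $w(0)=(P,P)$. Safety leaves the classical payoff set unchanged. However, two $\epsilon$-safe agents earn at most $P+2\epsilon/(P-S)$, however long they play. The exponential growth in [18] is obtained against a partner who responds to intended mixed actions. Between two safe agents who see only realized actions, a small initial risk cannot produce substantial cooperation.

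**Chicken.** Let $T>R>S>P$, so that $v_i=S$. Against constant defection a safe agent must cooperate, so $w(0)=(T,T)$. This point is infeasible. By Theorem 1, for large $H$ *every* Nash equilibrium has an agent risking $\Omega(H)$.

The threshold allowance for mutual cooperation is
$$e^*=\frac{(T-R)(S-P)}{T-P}.$$
To see this, let the opponent defect with probability $y$. Holding it to $R$ requires defecting with probability at least
$$x(y)=\frac{y(T-R)}{(1-y)(R-S)+y(T-P)} .$$
At this probability the punisher earns $R-(T-S)(y-x(y))$. This is concave in $y$, with minimum $S-e^*$ at $y=1$. By (5), $w_j(e)>R$ for allowances below $e^*$. For allowances above $e^*$, slightly more defection gives $w_j(e)<R$.

**Battle of the Sexes.** Let the two agreements pay $(M,1)$ and $(1,M)$ with $M>1$, and let disagreement pay $0$, before rescaling. Then $v_i=M/(M+1)$. A safe agent must concede with probability at least $M/(M+1)$ to an opponent who always insists. Its maximin action concedes with exactly this probability. Hence $w_i(0)=M^2/(M+1)$.

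For $M>1+\sqrt2$, the set $F(0)$ is empty. For $M<1+\sqrt2$ it has an interior, the game is open, and interior points need risk $e^{-\Theta(H)}$. When $M=2$, the classical folk theorem guarantees each agent only $2/3$. Safe equilibria give each at least $4/3$ in the limit, out of a total of at most $3$. Here safety forces a nearly equal division.

## 7 Safe Learning with Unknown Rewards

Suppose that agent 1 in a two-agent repeated game knows only the action sets and the number of rounds $N$. After each round it observes both actions and both rewards, which are deterministic. Call this learner *safe* if, in every game, it guarantees an expected total of $Nv_1-o(N)$.

For nonempty $B\subseteq A_2$, let $v_1^B$ and $w_2^B$ be $v_1$ and $w_2(0)$ in the game where agent 2 is restricted to $B$. Put $w^*=\max_Bw_2^B$.

**Proposition 8.** *In every game, the best reply to any safe learner earns at least $w^*N-o(N)$. There is one learner that, in every game, risks $O(\sqrt N)$ and holds every opponent to $w^*N+O(\sqrt N\log N)$.*

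*Proof.* Fix $B$. Change $r_1$ to $1$ outside $B$, so that the new game has maximin value $v_1^B$. Against independent draws from $y\in\Delta(B)$, the learner behaves identically in the two games. Its expected average action $\bar x$ must therefore satisfy $r_1(\bar x,y)\ge v_1^B-o(1)$. Taking limit points and applying (5) proves the lower bound.

For the upper bound, let $B$ be the current set of columns whose entries have all been observed. Run Algorithm 1 for the game restricted to $B$, with $\delta=1$ and $\eta=N^{-1/2}$, and restart it when $B$ grows. Let $x_t$ be its recommendation, chosen arbitrarily if $B$ is empty. Play uniformly with probability $N^{-1/2}$, and play $x_t$ otherwise.

Update the stake only when $a_{2,t}\in B$, using $r_2(x_t,a_{2,t})$ in place of the realized reward. There is a single state, so the proof of Proposition 3 then holds on every path, for the rewards $r(x_t,a_{2,t})$ of the updating rounds.

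There are at most $|A_2|$ runs, and in each $v_1^B\ge v_1$ and $w_2^B\le w^*$. The claimed bounds therefore hold over the updating rounds.

Every other round reveals a new entry with conditional probability at least $N^{-1/2}/|A_1|$. The expected number of such rounds is at most $|A_1|^2|A_2|\sqrt N$. Exploration changes each expected total by at most $\sqrt N$. ∎

In Prisoner's Dilemma $w^*=P$, so ignorance of the rewards does not weaken deterrence. In Battle of the Sexes $w^*=M$. An opponent who never reveals that it could concede obtains its favorite outcome from every safe learner.

## 8 Conclusion

Safety and self-enforcement are compatible above the safe threat levels and incompatible below them. Above them, two agents need only constant risk, and in open games only exponentially small risk. Three agents may need risk of order $\sqrt H$. In Chicken, no equilibrium of patient agents has sublinear risk, so the exposure to exploitation noted in [18] cannot in general be removed by a better algorithm.

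Theorem 1 assumes observed actions and a recurrent state, and its constructive part assumes that $F(e)$ has an interior. Theorem 2 leaves a null set of games unclassified. Noisy monitoring, irreversible dynamics, and the case in which deviators must themselves be safe remain open.
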